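# Orientation Limits the Convergence Rate of Kernel-Based Operational Design Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An Operational Design Domain (ODD) can be derived from recorded data by superposing Gaussian kernels whose widths depend on nearest-neighbor gaps. Christensen et al. proved that this construction converges in volume. This paper determines how far tuning the width multiple and the threshold can improve that guarantee. The setting is $N$ independent uniform anchors in dimension $n\ge3$, the global nearest-neighbor mode with fixed decay and floor constants, and no out-of-distribution adjustment.

On an axis-parallel box, the best expected volume error has exact order $N^{-2/(n+2)}$. After any sufficiently small nonzero rotation in a coordinate plane, it has exact order $N^{-1/n}$, even if the threshold is chosen with knowledge of the true region. More generally, a convex polytope admits error $o(N^{-1/n})$ if and only if an explicit function is constant on its facet normals. Among schedules whose kernel widths tend to zero, the best order on a ball is also $N^{-1/n}$. Replacing the coordinatewise gaps by the Euclidean gap removes the obstruction and gives error $O(N^{-2/(n+2)})$ on every convex polytope and every bounded $C^2$ domain.

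## 1 Introduction

A safety argument for an AI-based system refers to the conditions under which the system is meant to operate. When these conditions are inferred from records, it matters how many records a given accuracy requires. The autoSAFE construction of Christensen, Hoemann, Köster, and Hallerbach [1] places a Gaussian kernel at each record, combines the kernels by a noisy-OR, and thresholds the result. Their Theorem D.5 shows that the volume of the symmetric difference from the true region tends to zero, without giving a rate. Their Appendix A.4 leaves the dependence of the width schedule on the dimension open. Their Appendix E notes that axis-aligned widths lose finite-sample accuracy on rotated regions while remaining consistent.

This work shows that orientation changes the exponent of convergence. The analysis covers uniform anchors in dimension $n\ge3$, the global nearest-neighbor mode, and the region before out-of-distribution (OOD) adjustment. With optimal tuning, an axis-parallel box is recovered to volume error $\delta$ from order $\delta^{-(n+2)/2}$ anchors. A slightly tilted copy of the same box requires order $\delta^{-n}$ anchors. The cause is a thin layer of anchors along the boundary whose nearest neighbors lie in atypical directions. Their kernels displace each facet by an amount that depends on its normal, and a single threshold cannot correct two different displacements. The proof that the displacements differ works for every positive decay constant and needs no numerical evaluation.

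## 2 State of the Art

Recovering a region from uniform samples is a classical problem. The union-of-balls estimator of Devroye and Wise [2] works at the scale of the sample spacing $N^{-1/n}$, up to logarithms, and exact error asymptotics for it are given in [3]. The minimax order is $N^{-1/n}$ for Lipschitz boundaries and $N^{-2/(n+1)}$ for twice differentiable boundaries [4]. Estimators designed for polytopes reach $\ln N/N$ [5]. These minimax results do not determine what a particular affinity function can achieve on a particular region.

Kernel superlevel sets have been studied as support estimators with vanishing thresholds [6], as level-set estimators for smooth densities [7], and with locally adaptive bandwidths for Hölder densities [8]. Here the density jumps at the boundary, and the useful threshold is close to half the interior score. It is known from threshold dynamics that thresholding a convolution at half height displaces a boundary by a curvature term [10].

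The closest precedent for the boundary layer is the surface correction to nearest-neighbor moments of Liitiäinen, Lendasse, and Corona [9]. Their functionals are rotation invariant, so the correction does not depend on the normal. The local Poisson approximation used below follows the stabilization method [15], and one lower bound uses a perturbation of the sampling law in the spirit of [11]. The contributions of this work are the dependence of the boundary term on orientation and the resulting sharp rates.

## 3 Mathematical Representation of the Error

Throughout, $n\ge3$, $\gamma>0$, and $\lambda\in(0,1)$ are fixed. The constant $\lambda$ is called $\lambda_{\rm rel}$ in [1]. The volume of a set $S$ is $|S|$, and $v_n$ is the volume of the unit ball. The symbols $\gtrsim$ and $\asymp$ hide positive constants and refer to all sufficiently large $N$.

**Definition 3.1 (Regular Regions).** A region $R\subset\mathbb R^n$ is *regular* if it is a convex polytope with nonempty interior or the closure of a bounded domain with $C^2$ boundary. For a polytope, $\Gamma$ is the union of its faces of dimension at most $n-2$. Otherwise, $\Gamma=\emptyset$. The *normals* of $R$ are its outer unit normals on $\partial R\setminus\Gamma$.

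The region is expressed in the working coordinates, that is, after any normalization. By scale invariance, assume $|R|=1$.

**Definition 3.2 (Calibrated Affinity [1]).** Let $X_1,\dots,X_N$ be independent and uniform on $R$. Let $D_i$ be the displacement from $X_i$ to its Euclidean nearest neighbor, and let $\tilde d$ be the median of the $|D_i|$. For a width multiple $s>0$, the *axis-aligned rule* is
$$\Sigma_i=(s\tilde d)^2\operatorname{diag}\big((1-\lambda)e^{-\gamma|D_{ik}|/\tilde d}+\lambda\big)_{k=1}^n .$$
With $\psi(r)=-\ln(1-e^{-r/2})$, the score and the affinity are
$$Q(x)=\sum_i\psi\big((x-X_i)^\top\Sigma_i^{-1}(x-X_i)\big),\qquad \alpha(x)=1-e^{-Q(x)} .$$

The *isotropic rule* is the variant in which every $|D_{ik}|$ is replaced by $|D_i|$. Statements concern the axis-aligned rule unless they say otherwise.

**Definition 3.3 (Oracle Error).** Put
$$\operatorname{err}_N(s,\zeta)=|\{\alpha\ge\zeta\}\,\triangle\,R|,\qquad \mathcal E_N(s)=\mathbb E\inf_{0<\zeta<1}\operatorname{err}_N(s,\zeta),\qquad \mathcal E_N^*=\inf_{s>0}\mathcal E_N(s).$$

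The infimum over $\zeta$ is inside the expectation. A lower bound on $\mathcal E_N$ therefore applies to every way of selecting the threshold.

## 4 Limits of the Kernel-Based Representation

### 4.1 The Boundary Response

In units of $N^{-1/n}$, the nearest-neighbor displacement of an interior anchor has limiting density $p(w)=e^{-v_n|w|^n}$. The median of its length is $\mu=(\ln2/v_n)^{1/n}$. At depth $b$ below a flat boundary with outer normal $\nu$, the density becomes
$$p_{b,\nu}(w)=\mathbf 1\{w\cdot\nu\le b\}\,e^{-V(|w|,b)},\qquad V(r,b)=|B(0,r)\cap\{w_1\le b\}| .$$
Set
$$a(u)=\mu^2\big((1-\lambda)e^{-\gamma u/\mu}+\lambda\big),\qquad A(w)=\operatorname{diag}\big(a(|w_1|),\dots,a(|w_n|)\big).$$
For the isotropic rule, $A(w)=a(|w|)I$. The integral of $u\mapsto\psi(u^\top A(w)^{-1}u)$ over the hyperplane $\nu^\perp$ is
$$F(w,\nu)=j_n\sqrt{\frac{\det A(w)}{\nu^\top A(w)\nu}},\qquad j_n=\int_{\mathbb R^{n-1}}\psi(|u|^2)\,du .$$

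**Definition 4.1 (Boundary Response).** For a unit vector $\nu$, let
$$\beta(\nu)=\int_0^\infty\!\!\int_{\mathbb R^n}F(w,\nu)\big(p_{b,\nu}(w)-p(w)\big)\,dw\,db .$$

The difference $p_{b,\nu}(w)-p(w)$ vanishes for $b\ge|w|$ and is at most $e^{-v_n|w|^n/2}$ in absolute value. Thus $\beta$ is finite and continuous. It is invariant under permutations and sign changes of the coordinates.

**Theorem 4.2 (Singularity of the Response).** *Let $\nu_\varphi=(\cos\varphi,\sin\varphi,0,\dots,0)$. There are constants $b_0,b_2,b_4$ and $b_5>0$ such that*
$$\beta(\nu_\varphi)=b_0+b_2\varphi^2+b_4\varphi^4+b_5|\varphi|^5+O(\varphi^6).$$
*In particular, $\beta$ is not smooth, and $\beta(\nu_\varphi)\ne\beta(e_1)$ for all sufficiently small $\varphi\ne0$.*

The proof is given in Appendix D.

### 4.2 Attainable Rates

One schedule serves for all upper bounds:
$$s_N^*=N^{2/(n(n+2))}.$$

**Theorem 4.3 (Upper Bounds).** *Let $R$ be regular. Then $\mathcal E_N(s_N^*)$ is*

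1. *$O(N^{-1/n})$ in all cases;*
2. *$o(N^{-1/n})$ if $\beta$ is constant on the normals of $R$;*
3. *$O(N^{-2/(n+2)})$ if all normals arise from one vector by permutations and sign changes, or if the isotropic rule is used.*

*The same bounds hold in probability for a deterministic sequence of thresholds.*

The proof is given in Appendix B.

### 4.3 Lower Bounds

**Theorem 4.4 (Polytopes).** *Let $R$ be a convex polytope.*

1. *Under either rule, $\mathcal E_N^*\gtrsim N^{-2/(n+2)}$. A schedule can attain this order only if $s_N\asymp s_N^*$. If $s_N\to\infty$ and $s_N=o(N^{1/n})$, then*
$$\mathcal E_N(s_N)\gtrsim s_N^2N^{-2/n}+s_N^{1-n/2}N^{-1/n}.\tag{1}$$
2. *If $\beta$ is not constant on the facet normals, then $\mathcal E_N^*\asymp N^{-1/n}$.*

The proof is given in Appendix C. The two terms in (1) come from the rounding of edges and from sampling noise. Together with Theorem 4.3, this shows that a convex polytope satisfies $\mathcal E_N^*=o(N^{-1/n})$ exactly when $\beta$ is constant on its facet normals.

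### 4.4 Choosing the Threshold

The upper bounds do not require an oracle. The split-conformal rule of [1] takes $N$ further independent uniform records and a budget $\varepsilon_N$. It defines $\hat\zeta$ as the $k$-th smallest of their affinities, where $k=\lfloor\varepsilon_N(N+1)\rfloor$.

**Proposition 4.5 (Conformal Attainment).** *Let $r_N=N^{-1/n}$ in case 1 of Theorem 4.3 and $r_N=N^{-2/(n+2)}$ in case 3. If $\varepsilon_N\to0$ and $\varepsilon_N/r_N\to\infty$, then $\operatorname{err}_N(s_N^*,\hat\zeta)/\varepsilon_N\to1$ in probability.*

The proof is given in Appendix B.

## 5 Boxes and Balls

**Corollary 5.1 (Tilting a Box).** *Let $R_\varphi$ be an axis-parallel box rotated by the angle $\varphi$ in a coordinate plane. There is $\varphi_0=\varphi_0(n,\gamma,\lambda)>0$ such that*
$$\mathcal E_N^*\asymp\begin{cases}N^{-2/(n+2)},&\varphi=0,\\ N^{-1/n},&0<|\varphi|<\varphi_0 .\end{cases}$$
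*Under the isotropic rule, $\mathcal E_N^*\asymp N^{-2/(n+2)}$ for every $\varphi$.*

*Proof.* By symmetry, take the plane of the first two coordinates. The normals of $R_0$ are $\pm e_k$. Those of $R_\varphi$ include $\nu_\varphi$ and $e_3$, and $\beta(e_3)=\beta(e_1)$. Apply Theorems 4.2–4.4. ∎

A smooth boundary need not help.

**Theorem 5.2 (Balls).** *If $R$ is a ball and $s_N=o(N^{1/n})$, then $\mathcal E_N(s_N)\gtrsim N^{-1/n}$. The schedule $s_N^*$ attains this order.*

The proof is given in Appendix E. On a curved boundary, the curvature bias could in principle cancel the boundary response. On the ball, the curvature bias is a smooth function of the normal, so Theorem 4.2 rules this out.

## 6 Discussion

Consider the schedules $s_N=c_n\sqrt{\ln N}$ discussed in [1]. For every constant $c_n$ and every threshold, (1) gives error at least of order $N^{-1/n}(\ln N)^{-(n-2)/4}$ on a convex polytope. To be optimal on axis-parallel boxes, the width multiple must grow like a dimension-dependent power of $N$.

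The obstruction comes from the coordinatewise gaps. The isotropic rule also uses diagonal matrices and still narrows the kernels of isolated anchors. It has the same computational cost, and the termination and scale-invariance arguments of [1] apply to it.

### 6.1 Limitations

The lower bounds concern this construction, and other estimators are faster (cf. Section 2). The width multiple may depend on $N$ and $R$, but not on the sample. The results do not cover dimension two, nonuniform sampling, the per-dimension neighbor mode, or OOD adjustment. Among smooth regions, the $N^{-1/n}$ lower bound is claimed only for balls with vanishing kernel widths. The constants have not been evaluated, so the results do not show at which sample size the difference in exponents becomes visible.

### 6.2 Certification Impact

The nominal aviation ODDs in [1] are products of parameter ranges. Corollary 5.1 shows that continuous regions of this form are a favorable special case. A convergence rate observed on them need not transfer to an ODD with linear constraints between parameters. Within the model studied here, the isotropic rule gives the same exponent on every convex polytope.

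## 7 Conclusion

For uniform anchors in dimension at least three, tuning can improve the convergence guarantee of the unadjusted kernel-based ODD to order $N^{-2/(n+2)}$ on axis-parallel boxes, and no further. An arbitrarily small tilt lowers the best exponent to $1/n$. Using the Euclidean nearest-neighbor gap restores the faster rate.

## A Approximation of the Score

This appendix applies to both rules and to any regular $R$. Constants $c,C>0$ depend only on $n,\gamma,\lambda,R$ and may change between lines. Write
$$\ell=N^{-1/n},\qquad h=s\ell,\qquad \sigma=s^{-n/2},\qquad q=s^{-n}Q .$$
Let $K(u,w)=\psi(u^\top A(w)^{-1}u)$. If $\tilde d$ equals $\mu\ell$, then $Q(x)=\sum_iK((x-X_i)/h,D_i/\ell)$. Let $W$ have density $p$, and put
$$\bar K(u)=\mathbb EK(u,W),\qquad m_*=\tfrac12\int\bar K .$$
For any function $k$, write $k_h(u)=h^{-n}k(u/h)$.

The function $K$ increases with $\mu$, regarded as a parameter. It also increases when $w$ is multiplied by a factor in $(0,1)$. For $\mu$ in a compact subset of $(0,\infty)$, the matrices $A$, $A^{-1}$, and $\partial_\mu A$ are bounded uniformly in $w$. Since $\psi'(r)=-1/(2(e^{r/2}-1))$,
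$$K+|\nabla_uK|+|\partial_\mu K|\le Cg(u),\qquad g(u)=|u|^{-1}e^{-c|u|^2}.\tag{2}$$
Because $n\ge3$, $g$ is square integrable and has uniformly bounded integrals over hyperplanes.

### A.1 The Poisson Model

For a bounded function $f\ge0$, let $P_{f,y}$ be the law of $(Y-y)/\ell$. Here $Y$ is the point nearest to $y$ in a Poisson process of intensity $Nf$, with $Y=y$ if the process is empty. Define
$$M_f(x)=h^{-n}\int f(y)\int K\Big(\frac{x-y}h,w\Big)P_{f,y}(dw)\,dy,\qquad M=M_{\mathbf 1_R}.$$

**Lemma A.1 (Locality).** *Let each of $f,f'$ be the indicator of a half-space, a constant in $[\frac12,2]$, or a function between $\frac12\mathbf 1_R$ and $2\cdot\mathbf 1_R$. If $f(y),f'(y)>0$, then*
$$\|P_{f,y}-P_{f',y}\|_{TV}\le C\int|f-f'|(y')\,\ell^{-n}e^{-c|y-y'|^2/\ell^2}\,dy'.\tag{3}$$
*For $s\ge1$,*
$$|M_f(x)-M_{f'}(x)|\le C\int|f-f'|(y)\,g_h(x-y)\,dy.\tag{4}$$

*Proof.* Realize both processes inside one of intensity $N\max(f,f')$, with a shared part of intensity $N\min(f,f')$. Their nearest points agree unless the nearest point of the large process is not shared. That event has probability
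$$N\int|f-f'|(y')\exp\Big(-N\int_{B(y,|y-y'|)}\max(f,f')\Big)dy'.$$
Whenever $f(y')\ne f'(y')$, the inner integral is at least $c|y-y'|^n$. For functions supported on $R$, this follows from $|B(y,r)\cap R|\ge cr^n$ for $r\le\operatorname{diam}R$. This proves (3).

For (4), write $f$ and $f'$ as their minimum plus remainders. Apply (2) to the remainders, and (2) and (3) to the minimum. The convolution of $g_h$ with a Gaussian of width $O(h)$ is at most $Cg_h$, with a smaller $c$. Indeed, $|u|^{-1}$ is superharmonic, and both factors have Gaussian tails. ∎

Taking $f'\equiv1$ in (3) gives
$$\|P_{\mathbf 1_R,y}-p\|_{TV}\le Ce^{-c\,d(y,\partial R)^2/\ell^2}\qquad(y\in R).\tag{5}$$
The boundary layer has thickness of order $\ell=h/s$, and $g$ is integrable. Hence
$$\sup_x|M(x)-\bar K_h*\mathbf 1_R(x)|\to0\qquad\text{as }s\to\infty,\ h\to0.\tag{6}$$

### A.2 Concentration

**Lemma A.2 (Concentration of the Score).** *For a suitable $C_0$, the event $\mathcal G=\{|\tilde d/\ell-\mu|\le C_0\ell\}$ satisfies $\mathbb P(\mathcal G^c)\le Ce^{-cN\ell^2}$ under uniform sampling. If the anchors instead have a density $f$ between $\frac12\mathbf 1_R$ and $2\cdot\mathbf 1_R$, then*
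$$\mathbb E_f\big[(q(x)-M_f(x))^2\mathbf 1_{\mathcal G}\big]\le C(\sigma^2+\ell^2)\,e^{-c\,d(x,R)^2/h^2}.\tag{7}$$

*Proof.* A point is the nearest neighbor of at most $\tau_n$ other points, where $\tau_n$ depends only on $n$ [13]. The fraction of anchors with $|D_i|\le t\ell$ has mean $1-e^{-v_nt^n}+O(\ell)$, uniformly for $t\le2\mu$. Replacing one anchor changes this fraction by at most $(2\tau_n+1)/N$. For large $C_0$, the means at $t=\mu\pm C_0\ell$ lie on opposite sides of $\frac12$, at distance at least $\ell$. McDiarmid's inequality [12] gives the first claim.

Let $q_\pm$ be the scores obtained by replacing $\tilde d$ with $(\mu\pm C_0\ell)\ell$. On $\mathcal G$, monotonicity gives $q_-\le q\le q_+$. It therefore suffices to bound the variance and bias of $q_\pm$.

The Efron–Stein inequality [12] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ does not depend on $X_i$. Take $Z^{(i)}$ to be the score with $X_i$ deleted. Deletion affects at most $\tau_n+1$ terms, and each term is affected by only two deletions. By (2) and Cauchy–Schwarz,
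$$\operatorname{Var}q_\pm(x)\le Cs^{-2n}N\int_Rg\Big(\frac{x-y}h\Big)^2dy\le C\sigma^2e^{-c\,d(x,R)^2/h^2}.$$

For the bias, replacing $\mu\pm C_0\ell$ by $\mu$ changes $K$ by at most $C\ell g$. Replacing the other $N-1$ anchors by a Poisson number $N'$ of anchors with mean $N$ changes the nearest neighbor with probability at most $\mathbb E|N'-N+1|/(N-1)\le C\ell$, by exchangeability. Thus $|\mathbb E_fq_\pm(x)-M_f(x)|\le C\ell\int_Rg_h(x-y)\,dy$. ∎

### A.3 Flat Boundaries

For the half-space $H=\{y\cdot\nu\le0\}$, write $M_{\mathbf 1_H}(x)=m_\nu(x\cdot\nu)$.

**Lemma A.3 (Half-Space Profile).** *Uniformly in $\nu$, for sufficiently large $s$,*
$$m_\nu(0)=m_*+\beta(\nu)/s+O(s^{-2}),\tag{8}$$
$$c\min(|z|/h,1)\le\operatorname{sgn}(z)\big(m_\nu(0)-m_\nu(z)\big)\le C|z|/h.\tag{9}$$

*Proof.* Let $J(v,w)$ be the integral of $K(\cdot,w)$ over $\{u\cdot\nu=v\}$. By (2), it is bounded and Lipschitz in $v$, uniformly in $w$ and $\nu$. Also $J(0,w)=F(w,\nu)$. Slicing $H$ at depth $b\ell$ gives $m_\nu(z)=\Phi(z/h)+\Psi(z/h)/s$, where
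$$\Phi(v)=\int_{u\cdot\nu\ge v}\bar K(u)\,du,\qquad\Psi(v)=\int_0^\infty\!\!\int J(v+b/s,w)\,(p_{b,\nu}-p)(w)\,dw\,db .$$
The function $\Psi$ is uniformly bounded and Lipschitz, and $\Psi(0)=\beta(\nu)+O(1/s)$. Since $\bar K$ is even, $\Phi(0)=m_*$. Finally, $0\le-\Phi'\le C$ everywhere and $-\Phi'\ge c$ on $[-1,1]$. These facts give (8) and (9). ∎

**Lemma A.4 (Flat Approximation).** *Let $s\ge1$ and $h\le1$. Let $x=y+z\nu$, where $y\notin\Gamma$ is a boundary point nearest to $x$ and $\nu$ is its normal. Then $|M(x)-m_\nu(z)|$ is at most $Ce^{-c\,d(x,\Gamma)^2/h^2}$ for a polytope and at most $Ch$ for a $C^2$ domain.*

*Proof.* Apply (4) to $R$ and the tangent half-space $H$ at $y$. The ball $B(x,|z|)$ misses $R\triangle H$. Every $y'\in R\triangle H$ therefore satisfies $|x-y'|\ge|z|$, and hence $|x-y'|\ge|y-y'|/2$.

For a polytope, the other facet hyperplanes are at distance at least $c\,d(y,\Gamma)$ from $y$. Thus $|x-y'|\ge c\,d(x,\Gamma)$, which gives the claim.

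For a $C^2$ domain, the part of $R\triangle H$ near $y$ has thickness at most $C|v|^2$ above the tangential displacement $v$. It contributes at most $Ch\int_{\nu^\perp}|u|^2g(u)\,du$. The rest contributes $O(e^{-c/h^2})$. ∎

## B Proofs of the Upper Bounds

*Proof of Theorem 4.3.* For $s=s_N^*$, we have $h=\sigma=N^{-1/(n+2)}\ge\ell$. Fix a normal $\nu_0$ and threshold $q$ at $t=m_{\nu_0}(0)$. Let $\Delta$ be the supremum of $|m_\nu(0)-t|$ over the normals of $R$. By (8), $\Delta=O(1/s)$.

Put $z(x)=d(x,\partial R)$ and $\omega(x)=\min(z(x)/h,1)$. Lemmas A.3 and A.4 give
$$\pm(M(x)-t)\ge c\,\omega(x)-C\big(\Delta+h+e^{-c\,d(x,\Gamma)^2/h^2}\big),$$
with the plus sign inside $R$ and the minus sign outside. The exponential is zero if $\Gamma=\emptyset$. Points whose nearest boundary point lies in $\Gamma$ are exterior, and for them the inequality follows from $t\ge c$ and $M(x)\le Ce^{-cz(x)^2/h^2}$.

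Thus every misclassified point satisfies at least one of the following three conditions.

*(i) $\omega(x)\le C(\Delta+h)$.* Since $|\{z\le r\}|\le Cr$ for $r\le1$, these points have volume $O(h\Delta+h^2)$.

*(ii) $\omega(x)\le Ce^{-c\,d(x,\Gamma)^2/h^2}$.* For a polytope, $|\{z\le r,\ d(\cdot,\Gamma)\le\rho\}|\le Cr\rho$ when $r\le\min(\rho,1)$. Split the points into shells $jh\le d(x,\Gamma)<(j+1)h$. A bounded number of initial shells have total volume $O(h^2)$. Each later shell contributes at most $C(j+1)e^{-cj^2}h^2$. The sum is $O(h^2)$.

*(iii) $|q(x)-M(x)|\ge c\,\omega(x)$.* By (7) and Chebyshev's inequality, the expected volume of these points on $\mathcal G$ is at most
$$\int\min\big\{1,\ Ch^2\omega(x)^{-2}e^{-c\,d(x,R)^2/h^2}\big\}\,dx=O(h^2).$$
To obtain this bound, split the integral at $z=h^2$ and $z=h$.

Consequently, $\mathbb E[\operatorname{err}_N\mathbf 1_{\mathcal G}]\le C(h^2+h\Delta)$ at this threshold. On $\mathcal G^c$, the oracle error is at most $|R|=1$, as one sees by letting $\zeta\to1$. The probability of $\mathcal G^c$ is negligible.

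Since $h/s=\ell$ and $h^2=o(\ell)$, case 1 follows. In case 2, (8) gives $\Delta=O(s^{-2})$, so $h\Delta=o(\ell)$. In case 3, $\Delta=0$. This is because $K(Ou,Ow)=K(u,w)$ for every signed permutation matrix $O$, and under the isotropic rule for every orthogonal $O$. Markov's inequality gives the statements in probability. ∎

*Proof of Proposition 4.5.* The score is real analytic and nonconstant on the connected complement of the anchors, so its level sets are null. Given the anchors, the falsely excluded volume at $\hat\zeta$ is therefore distributed as the $k$-th order statistic of $N$ uniform variables. Since $k\to\infty$, its ratio to $\varepsilon_N$ tends to one in probability.

The deterministic threshold of Theorem 4.3 has total error $o_{\mathbb P}(\varepsilon_N)$. With probability tending to one, $\hat\zeta$ exceeds that threshold, because it excludes more of $R$. The falsely included volume at $\hat\zeta$ is then $o_{\mathbb P}(\varepsilon_N)$. ∎

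## C Proof of the Lower Bounds for Polytopes

**Lemma C.1 (Score Inversions).** *Let $U\subset R$ and $U'\subset R^c$ have positive finite volume. Let $Y$ and $Y'$ be uniform on these sets, independent of each other and of the anchors. Then*
$$\mathcal E_N(s)\ge\min(|U|,|U'|)\;\mathbb P\big(Q(Y)\le Q(Y')\big).$$

*Proof.* If $Q(x)\le Q(x')$, then every threshold rejects $x$ or accepts $x'$. Given the anchors, the probability of an inversion is therefore at most $\operatorname{err}_N(s,\zeta)/\min(|U|,|U'|)$ for every $\zeta$. ∎

To prove an asymptotic lower bound along a schedule, it suffices to prove it along a further subsequence of every subsequence. Three regimes remain:

- $s$ is bounded;
- $h\to h_\infty\in(0,\infty]$;
- $s\to\infty$ and $h\to0$.

An *inner* or *outer layer* of thickness $r$ over a compact patch $S\subset\partial R\setminus\Gamma$ consists of the points $y-z\nu(y)$ or $y+z\nu(y)$, respectively, with $y\in S$ and $0<z\le r$. For a fixed patch of positive area, its volume is of order $r$ as $r\to0$.

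### C.1 Bounded Width Multiples

*Claim: for any regular $R$, if $s\le S$, then $\mathcal E_N(s)\gtrsim\ell$.*

Let $U$ be a fixed closed ball in the interior of $R$, and let $U'$ be an outer layer of thickness $\ell$. Fix $x\in U$ and $x'\in U'$. Condition on $B(x,\Lambda\ell)$ containing no anchor. This event has probability tending to $e^{-v_n\Lambda^n}$.

With conditional probability at least some $p_0>0$ independent of $\Lambda$, an anchor lies in $B(x',2\ell)$. On $\mathcal G$, this implies $Q(x')\ge e^{-C/s^2}$, because $\psi(r)\ge e^{-r/2}$. On the other hand, for $\Lambda\ge1$, (2) bounds the conditional expectation of $Q(x)\mathbf 1_{\mathcal G}$ by
$$C\int_{|v|>\Lambda}g(v/s)\,dv\le C_S\,e^{-c\Lambda^2/s^2}.$$
Choose $\Lambda$ so that this is at most $\frac12p_0e^{-C/s^2}$ for all $s\le S$. By Markov's inequality and $\mathbb P(\mathcal G^c)\to0$, the inversion probability is bounded below. Lemma C.1 proves the claim.

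### C.2 Nonvanishing Widths

*Claim: for a polytope, if $h\to h_\infty\in(0,\infty]$, then $\mathcal E_N(s)\gtrsim1$.*

Put $\psi^h(r)=\psi(r/h^2)-\psi(1/h^2)$ and $\psi^\infty(r)=-\ln r$. Then $\psi^h\to\psi^{h_\infty}$ pointwise, and $|(\psi^h)'(r)|\le1/r$. Repeat the sandwich and Efron–Stein arguments of Lemma A.2 with the envelope $C(1+|\ln|x-y||)$, which is square integrable on $R$. Together with (5), they give
$$N^{-1}Q(x)-\psi(h^{-2})\ \longrightarrow\ \Pi(x)=\int_R\mathbb E\,\psi^{h_\infty}\big((x-y)^\top A(W)^{-1}(x-y)\big)\,dy$$
in probability, for each $x$. The gradient of the integrand is at most $C/|x-y|$, so $\Pi$ is $C^1$.

Let $v$ be a vertex with maximal first coordinate. Since $A$ is diagonal and $\psi^{h_\infty}$ is strictly decreasing, $\partial_1\Pi(v)<0$. The edges at $v$ span $\mathbb R^n$, so $\Pi$ is not constant on $\partial R$. There are therefore fixed small balls $U\subset R$ and $U'\subset R^c$ with $\sup_U\Pi<\inf_{U'}\Pi$. Lemma C.1 proves the claim.

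For the rest of this appendix, $R$ is a polytope, $s\to\infty$, and $h\to0$.

### C.3 Rounding of Edges

*Claim: $\mathcal E_N(s)\gtrsim h^2$.*

Along the relative interior of an $(n-2)$-dimensional face, $R$ is locally a wedge of angle less than $\pi$. Since $\bar K$ is even and positive, its integral over this wedge is less than $m_*$. On a compact piece of that face, $\bar K_h*\mathbf 1_R$ thus converges to a value below $m_*$. On a compact patch inside a facet, it converges to $m_*$. Moreover, this function is $C/h$-Lipschitz.

Let $U$ consist of the points of $R$ within $\delta h$ of the first piece. Let $U'$ be the outer layer of thickness $\delta h$ over the patch. For small fixed $\delta$, (6) and (7) show that the inversion probability tends to one. Since $|U|\asymp h^2$ and $|U'|\asymp h$, the claim follows.

### C.4 Sampling Noise

*Claim: if $h\le\sigma$, then $\mathcal E_N(s)\gtrsim h\sigma$.*

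Let $U$ and $U'$ be inner and outer layers of thickness $h\sigma$ over disjoint patches of one facet, with normal $\nu$. Fix $x\in U$ and $x'\in U'$. All estimates below are uniform in these points. Lemmas A.3 and A.4 give
$$|M(x)-M(x')|\le C\sigma.\tag{10}$$

Let $T$ be the ball of radius $h$ centered at $x'-3h\nu$. It lies in $R$ at distance at least $h$ from the boundary. Let $T_0$ be a ball of radius $h$ about a fixed interior point. For a constant $\theta$ to be chosen, consider the probability density
$$f=\mathbf 1_R+\epsilon(\mathbf 1_T-\mathbf 1_{T_0}),\qquad\epsilon=\theta\sigma .$$
The likelihood ratio of the sample has second moment
$$(1+2\epsilon^2v_nh^n)^N\le e^{2v_n\theta^2}.\tag{11}$$

By (4), $M_f(x)=M(x)+o(\sigma)$, and the perturbation on $T_0$ changes the mean at $x'$ by $o(\sigma)$. To compute the effect of $T$, put $f_1=\mathbf 1_R+\epsilon\mathbf 1_T$. By (3), the following replacements each have total variation error at most $C\epsilon e^{-c\,d(y,\partial T)^2/\ell^2}+Ce^{-cs^2}$:

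- For $y\in R\setminus T$, replace $P_{f_1,y}$ by $P_{\mathbf 1_R,y}$.
- For $y\in T$, replace $P_{f_1,y}$ by the law of $(1+\epsilon)^{-1/n}W$, and replace $P_{\mathbf 1_R,y}$ by the law of $W$.

Integrated against $g_h(x'-y)$, these errors are $o(\sigma)$. With $u=(x'-y)/h$, it follows that
$$M_f(x')-M(x')=h^{-n}\int_T\Big[(1+\epsilon)\,\mathbb EK\big(u,(1+\epsilon)^{-1/n}W\big)-\bar K(u)\Big]dy+o(\sigma).$$
Shrinking $W$ increases $K$, so the bracket is at least $\epsilon\bar K(u)$. Since $|u|\le4$ on $T$, the right-hand side is at least $c\theta\sigma-o(\sigma)$.

Together with (10), this gives $M_f(x')-M_f(x)\ge(c\theta-C)\sigma$ for large $N$, where $c$ and $C$ do not depend on $\theta$. By (11) and Cauchy–Schwarz, $\mathbb P_f(\mathcal G^c)\to0$. Since $\ell\le h\le\sigma$, (7) shows that a sufficiently large fixed $\theta$ yields $\mathbb P_f(q(x)\le q(x'))\ge\frac12$. Another application of Cauchy–Schwarz with (11) gives
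$$\mathbb P\big(q(x)\le q(x')\big)\ge\tfrac14e^{-2v_n\theta^2}.$$
Lemma C.1 proves the claim.

### C.5 Orientation

*Claim: if two facet normals satisfy $\beta(\nu)<\beta(\nu')$, then $\mathcal E_N(s)\gtrsim\ell$.*

By C.3, assume $h^2\le\ell$. Let $U$ be an inner layer over the facet with normal $\nu$, and let $U'$ be an outer layer over the facet with normal $\nu'$. Give both thickness $\delta\ell$. For $x\in U$ and $x'\in U'$, Lemmas A.3 and A.4 give
$$M(x')-M(x)\ge\frac{\beta(\nu')-\beta(\nu)-C\delta-o(1)}s .$$
Choose $\delta$ small enough that the numerator stays positive. Since $n\ge3$ and $h\to0$, we have $\sigma+\ell=o(1/s)$. By (7), the inversion probability tends to one, and the claim follows.

*Proof of Theorem 4.4.* Claims C.3 and C.4 give $\mathcal E_N(s)\gtrsim h^2+h\sigma$, which is (1). The first term increases with $s$ and the second decreases. They are equal at $s_N^*$, with common value $N^{-2/(n+2)}$. The regimes of C.1 and C.2 have strictly larger order. This proves part 1, including the necessity of $s_N\asymp s_N^*$. Part 2 follows from C.1, C.2, C.5, and Theorem 4.3. The bounds pass to $\mathcal E_N^*$ by choosing a schedule with $\mathcal E_N(s_N)\le\mathcal E_N^*+1/N$. ∎

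## D Proof of the Singularity

Put $r=|w|$. Integrating over $b$ in Definition 4.1 gives
$$\int_0^\infty(p_{b,\nu}-p)(w)\,db=\int_0^r\big(e^{-V(r,b)}-e^{-v_nr^n}\big)db-\int_0^{(w\cdot\nu)_+}e^{-V(r,b)}\,db .$$
The first term does not depend on $\nu$. Its contribution to $\beta(\nu_\varphi)$ is smooth and even in $\varphi$. Since $F$ is even in $w$, the second term contributes $-\frac12I(\varphi)$, where
$$I(\varphi)=\int F(w,\nu_\varphi)\int_0^{|w\cdot\nu_\varphi|}e^{-V(r,b)}\,db\,dw .$$

Write $a_k=a(|w_k|)$ and $F_0=j_n\prod_{k\ge2}a_k^{1/2}$. Uniformly in $w$,
$$F(w,\nu_\varphi)=F_0\big(1+(a_2/a_1-1)\sin^2\varphi\big)^{-1/2}=F_0+\varphi^2F_2+\varphi^4F_4+O(\varphi^6).$$
Here $F_2=\frac12F_0(1-a_2/a_1)$, and $F_4$ is a smooth function of the $a_k$.

Use coordinates $w=(\rho\cos\theta,\rho\sin\theta,w')$. For fixed $(\rho,w')$, regard the $F_j$ as even $\pi$-periodic functions of $\theta$, and define
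$$L(\theta)=\int_0^{\rho|\cos\theta|}e^{-V(r,b)}\,db .$$
With $*$ denoting convolution over $[0,2\pi]$,
$$I(\varphi)=\int\big(F_0*L+\varphi^2F_2*L+\varphi^4F_4*L\big)(\varphi)\,\rho\,d\rho\,dw'+O(\varphi^6).\tag{12}$$
Each convolution is even. Below, a quantity is *controlled* if it is bounded by $C(1+r)^Ce^{-v_nr^n/2}$. Controlled bounds can be integrated in (12).

*Regularity of $L$.* For $|\theta|<\pi/2$,
$$L'(\theta)=-\rho\sin\theta\;e^{-V(r,\rho\cos\theta)},\qquad\frac d{d\theta}V(r,\rho\cos\theta)=-v_{n-1}\,\rho\sin\theta\,\big(|w'|^2+\rho^2\sin^2\theta\big)^{(n-1)/2}.$$
The function $t\mapsto t(|w'|^2+t^2)^{(n-1)/2}$ has two derivatives with polynomial bounds in $r$, and $V\ge v_nr^n/2$. Thus $L$ has four controlled derivatives away from $\pm\pi/2$. At each of these two points, $L'$ jumps by
$$J_L=2\rho\,e^{-v_nr^n/2}.$$

*The term $F_0*L$.* The function $F_0$ does not depend on $w_1$, so its only kinks are at $0$ and $\pi$. Take a fixed smooth cutoff $\eta$ that equals one near $\pm\pi/2$ and vanishes near $0$ and $\pi$. In $(\eta F_0)*L$, place six derivatives on $\eta F_0$.

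For small $\varphi$, the convolution $((1-\eta)F_0)*L$ uses $L$ only away from its kinks. Place four derivatives on $L$ and two on $(1-\eta)F_0$. The second derivative of $(1-\eta)F_0$ is a measure whose total mass is polynomially bounded in $r$.

Hence $F_0*L$ has a controlled sixth derivative near zero. It equals an even polynomial of degree at most four plus $O(\varphi^6)$.

*The term $F_2*L$.* The function $F_2$ is smooth between consecutive multiples of $\pi/2$. At $\pm\pi/2$, its derivative jumps by $J_F=2\rho\chi$, where
$$\chi(\rho,w')=\frac{F_0\,a_2\,a'(0)}{2\,a(0)^2}\bigg|_{|w_2|=\rho}<0 .$$
The strict inequality uses $\gamma>0$ and $\lambda<1$.

In the distributional identity $(F_2*L)^{(4)}=F_2''*L''$, exactly two pairs of atoms meet at zero. On $|\varphi|<\pi/4$, this derivative is therefore $2J_FJ_L\delta_0$ plus a controlled function. Since $(|\varphi|^3)^{(4)}=12\delta_0$,
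$$(F_2*L)(\varphi)=c_0+c_2\varphi^2+\tfrac16J_FJ_L|\varphi|^3+O(\varphi^4),$$
with controlled coefficients and remainder.

*The term $F_4*L$.* Both factors are Lipschitz, so the convolution has a controlled second derivative. It equals a constant plus $O(\varphi^2)$.

Substituting the three expansions into (12) proves Theorem 4.2, with
$$b_5=-\frac13\int_{\mathbb R^{n-2}}\int_0^\infty\rho^3\,\chi(\rho,w')\,e^{-v_n(\rho^2+|w'|^2)^{n/2}/2}\,d\rho\,dw'>0 .$$
Since $b_5\ne0$, the first nonzero nonconstant term of the expansion dominates for small $\varphi\ne0$. ∎

## E Proof of the Lower Bound for Balls

Let $R$ be the ball of radius $\rho_0$ centered at the origin. By C.1, assume $s\to\infty$ and $h\to0$. Put $\omega=1/s+h$, and consider points $x=(\rho_0+z)\nu$ with $|z|\le\delta h\omega$.

*Curvature term.* Rescale by $h$ about $\rho_0\nu$. Above a tangential vector $u$, the gap between $R$ and its tangent half-space has thickness $(1+o(1))\,h|u|^2/(2\rho_0)$. Dominated convergence with (2), together with the $C/h$-Lipschitz bound, gives
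$$\bar K_h*\mathbf 1_R(x)=m_*-h\kappa(\nu)+o(h)+O(\delta\omega),\qquad\kappa(\nu)=\frac1{2\rho_0}\int_{\nu^\perp}|u|^2\bar K(u)\,du .$$

*Boundary layer.* In the identity
$$M(x)-\bar K_h*\mathbf 1_R(x)=h^{-n}\int_R\int K\Big(\frac{x-y}h,w\Big)(P_{\mathbf 1_R,y}-p)(dw)\,dy,$$
substitute $y=(\rho_0-b\ell)\xi$ with $|\xi|=1$, and put $u=\rho_0(\nu-\xi)/h$. For bounded $b$ and $u$, we have $(x-y)/h-u\to0$, and $P_{\mathbf 1_R,y}$ approaches $p_{b,\nu}$ in total variation. The sphere traced by $u$ flattens to $\nu^\perp$, and the Jacobian supplies the factor $\ell/h=1/s$.

Since $|x-y|\ge h|u|/4$, (2) and (5) give the integrable majorant $Cg(u/4)e^{-cb^2}$. The expression therefore equals $(\beta(\nu)+o(1))/s$.

Both limits are uniform, because the arguments apply along any convergent sequence of normals. Pass to a subsequence on which $1/(s\omega)\to\theta\in[0,1]$. Then
$$M(x)=m_*+\omega\big(\theta\beta(\nu)-(1-\theta)\kappa(\nu)+O(\delta)+o(1)\big).\tag{13}$$

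*The two terms cannot cancel.* In polar coordinates, $\kappa$ is a positive multiple of the spherical Radon transform of the smooth even function
$$Z(\xi)=\mathbb E\big(\xi^\top A(W)^{-1}\xi\big)^{-(n+1)/2}.$$
This transform integrates over the great subspheres orthogonal to $\nu$. It preserves smoothness, maps constants to constants, and is injective on continuous even functions [14].

The entries $a(|W_k|)$ are exchangeable and almost surely not all equal. Strict convexity of $t\mapsto t^{-(n+1)/2}$ gives
$$Z\big((1,\dots,1)/\sqrt n\big)<Z(e_1).$$
Hence $\kappa$ is smooth and nonconstant. By Theorem 4.2, $\beta$ is not smooth. The continuous function $\theta\beta-(1-\theta)\kappa$ is therefore nonconstant for every $\theta\in[0,1]$.

Choose two spherical caps on which its values are strictly separated. Let $U$ be the inner layer over the cap with the smaller values, and let $U'$ be the outer layer over the other cap. Give both thickness $\delta h\omega\ge\delta\ell$. For small fixed $\delta$, (13) yields $M(x')-M(x)\ge c\omega$ for all $x\in U$ and $x'\in U'$.

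Since $\sigma+\ell=o(\omega)$, (7) shows that the inversion probability tends to one. Lemma C.1 gives $\mathcal E_N(s)\gtrsim\ell$. The matching upper bound is case 1 of Theorem 4.3, which completes the proof of Theorem 5.2. ∎
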